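# The Constant 2e/H for Uniform Support Recovery of Nondegenerate Joint Sparse Matrices with Short Blocks: An Algorithm and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many Gaussian measurements an efficient algorithm needs to recover the support of every block $K$-joint sparse matrix $X$ from $Y=\Psi X+V$, where $X$ has $P$ blocks of length $d$ and $H$ columns. Let $H$ be fixed, let $K$ and $P/K$ tend to infinity, and let $d=o(\log(P/K))$. We prove that two convex programs recover the support from $(1+\eta)(2e/H)K\log(P/K)$ measurements per column, for any fixed $\eta>0$. The guarantee holds simultaneously for all $X$ whose nonzero blocks are in general position with a margin exceeding a constant multiple of the noise level. It follows from a deterministic log-determinant version of the block restricted isometry property. Conversely, when $K$ and $P/K$ grow faster than every power of $\log P$, we reduce a negatively spiked sparse Wishart problem to uniform recovery with any smaller constant and inverse polynomial noise. We also prove a low-degree lower bound for that problem. If it is hard, then $2e/H$ is optimal among polynomial-time decoders that tolerate such noise. For $H=d=1$ this gives the conditional optimality of the Donoho–Tanner constant $2e$ among all such decoders.

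**Keywords**

Support Recovery, Multiple Measurement Vectors, Block Restricted Isometry Property, Strong Threshold, Computational Lower Bound

## 1. Introduction

In the block multiple measurement vectors model one observes
$$Y=\Psi X+V,\qquad \|V\|_F\le\varepsilon, \tag{1}$$
where $\Psi\in\mathbb R^{M\times N}$, $X\in\mathbb R^{N\times H}$ and $N=Pd$. The rows of $X$ form blocks $X[1],\dots,X[P]$ of length $d$, and $\Psi[1],\dots,\Psi[P]$ are the corresponding blocks of columns. The matrix $X$ is block $K$-joint sparse if $\Omega=\operatorname{supp}(X)=\{j:X[j]\ne0\}$ has at most $K$ elements. A recovery guarantee is *uniform* if one matrix $\Psi$ serves all admissible $X$ and $V$, including those chosen with knowledge of $\Psi$.

Pan and Zhang [1], extending [2] [3], gave a uniform guarantee for the greedy block multiple measurement vectors (BMMV) algorithm. It finds $\Omega$ if the block restricted isometry constant satisfies $\delta_{K+1}<1/\sqrt{K+1}$ and $\min_{i\in\Omega}\|X[i]\|_F>2\varepsilon/(1-\sqrt{K+1}\,\delta_{K+1})$. For Gaussian matrices this requires of order $K^2\log(P/K)$ rows or more, and the requirement does not improve with $H$. We ask how many rows an efficient algorithm needs for the same task, and exactly how much the additional measurement vectors save.

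Equal columns save nothing, so a nondegeneracy condition is needed. Put
$$\mu_s(X)=\min\Big\{\min_{i\in\Omega}\|X[i]\|_F,\ \min_{\Gamma\subseteq\Omega,\ |\Gamma|=s}\sigma_H(X[\Gamma])\Big\}, \tag{2}$$
where $\sigma_H$ is the $H$-th singular value and an empty minimum is $+\infty$. For $d=1$, the condition $\mu_H(X)>0$ is the usual assumption that any $H$ nonzero rows are independent. For $H=1$, the number $\mu_1(X)$ is the minimum block norm used in [1]. Increasing $s$ weakens the condition.

Davies and Eldar [4] showed that simultaneous greedy pursuit and mixed norm minimization do not profit from the rank of $X$ in the worst case, and they proposed rank aware methods. Blanchard and Davies [5] obtained a gain of order $H$ in the logarithmic term for a signal that is independent of $\Psi$. Kim, Wang, Nguyen and Shim [6] gave uniform guarantees that improve with the rank. These rest on restricted isometry constants bounded away from one, so they need order $K\log(P/K)$ rows whatever the value of $H$. Uniform thresholds for mixed norm minimization with one measurement vector were studied in [7] [8].

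For $H=d=1$ and no noise, Donoho and Tanner [9] proved that in the highly undersampled limit $\ell_1$ minimization needs $2K\log(P/K)$ rows for a fixed signal and $2eK\log(P/K)$ rows for all signals. The usual restricted isometry analyses are far from the second constant [10]. There is low-degree evidence that the first constant is optimal for very sparse signals [11]. We know of no corresponding result for the second.

Write $L=\log(P/K)$. For fixed $H$ we prove the following.

1. A deterministic condition on $\Psi$, with a parameter $\beta<1/e$, makes Algorithm 1 recover $\Omega$ whenever $K$ is large enough and $\mu_H(X)>C\varepsilon$ (Theorem 7).
2. If $K,P/K\to\infty$ and $d=o(L)$, then Gaussian matrices with $M\ge(1+\eta)\,2eKL/H$ satisfy this condition with high probability (Theorem 10).
3. Suppose that $K$ and $P/K$ grow faster than every power of $\log P$, that $d\le P$, and that $M\le(1-\eta)\,2eKL/H$. Then any efficient uniform decoder for Gaussian matrices that tolerates inverse polynomial noise solves a negatively spiked sparse Wishart problem (Theorem 14). Polynomials of degree $o(K/L)$ have vanishing advantage on that problem (Proposition 11).

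These three statements are unconditional. To conclude from the third that no efficient decoder exists, one needs the hardness assumption stated as Hypothesis 12.

**Algorithm 1** Support recovery by constrained whitening

> **Input:** $\Psi$, $Y$, $K$, $\varepsilon>0$, and constants $\beta<1/e$ and $C$.
>
> (Step 1: Whiten) Let $W$ be the point nearest to $Y/\varepsilon$, in Frobenius norm, of the convex set
> $$\mathcal W=\{W\in\mathbb R^{M\times H}:\ \|W\|\le1,\ \ \|\Psi[j]^{\rm T}W\|_F^2\le H/(eK)\ \text{ for all } j\}.$$
> (Step 2: Identify) $T=\{j:\|\Psi[j]^{\rm T}W\|_F^2\ge(\beta+2/e)H/(3K)\}$.
>
> (Step 3: Complete) Let $\hat X$ minimize $\sum_{j\notin T}\|Z[j]\|_F$ subject to $\|Y-\Psi Z\|_F\le\varepsilon$.
>
> **Output:** $\hat\Omega=\{j:\|\hat X[j]\|_F>C\varepsilon/2\}$.

Step 2 uses the BMMV score with $W$ in place of the residual. Unlike in BMMV, wrong indices may be selected, and they are removed at the end.

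Several ingredients come from earlier work. Step 1 is a regularized dual of a group version of the multivariate square-root Lasso of van de Geer and Stucky [12]. Step 3 is analyzed as in [13]. Negative spikes were used as a source of hardness by Bandeira, Kunisky and Wein [14], and later for certifying restricted isometry [15] and for regression with correlated designs [16]. Our reduction must produce a design that is statistically indistinguishable from a matrix with independent Gaussian entries. We achieve this by adding a second, positive spike, and we verify it with the conditioned second moment method, as used for spiked models in [17].

## 2. Preliminaries

### 2.1. Notation

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a set $U$ of blocks, $\Psi[U]$ and $X[U]$ are the corresponding submatrices. A matrix $\Psi$ is called Gaussian if its entries are independent $\mathcal N(0,1/M)$ variables. Logarithms are natural. Implied constants may depend on $H$ and on the other fixed parameters.

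Let $\varphi(x)=x-1-\log x$. This function is convex and nonnegative, decreases on $(0,1]$ and increases on $[1,\infty)$. Its unique fixed point is $1/e$. For a positive definite $j\times j$ matrix $B$ put
$$\mathcal D(B)=\operatorname{tr}B-\log\det B-j=\sum_i\varphi(\lambda_i(B)),$$
and put $\mathcal D(B)=\infty$ if $B$ is singular. Jensen's inequality gives
$$\mathcal D(B)\ge j\,\varphi(\operatorname{tr}B/j). \tag{3}$$

**Definition 1** *Given $K$ and $H$, the matrix $\Psi$ has the log-determinant block restricted isometry property $\mathrm{LD}(\beta,\omega)$ if*
$$\mathcal D(E^{\rm T}\Psi^{\rm T}\Psi E)\le\beta H\max\{1,|U|/K\} \tag{4}$$
*for every set $U$ of at most $\omega K$ blocks and every matrix $E$ with $\operatorname{supp}(E)\subseteq U$ that consists of at most $2H$ orthonormal columns.*

The ordinary restricted isometry property bounds each extreme eigenvalue separately. Condition (4) gives the extreme eigenvalues one common budget, which is the source of the factor $1/H$.

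### 2.2. Some Useful Lemmas

The first lemma collects standard facts; see [18].

**Lemma 2**

(a) *If $G\in\mathbb R^{M\times n}$ has independent $\mathcal N(0,\Sigma)$ rows with $\Sigma\preceq I$, then $\Pr(\|G\|>\sqrt M+\sqrt n+u)\le e^{-u^2/2}$.*

(b) *For $0<x<1$, we have $\Pr(\chi_M^2\le xM)\le(ex)^{M/2}$ and $\Pr(|\chi^2_M/M-1|>x)\le2e^{-Mx^2/8}$.*

(c) *A sum of independent centered variables bounded by $b$, with total variance $v$, has $L^p$ norm $O(\sqrt{pv}+pb)$ for $p\ge2$.*

(d) *A Rademacher sum $\zeta$ of variance at most $v$ satisfies $\mathbb Ee^{\theta\zeta^2}\le(1-2\theta v)^{-1/2}$ for $0\le2\theta v<1$.*

**Lemma 3** *Fix $j$ and $\vartheta\in(0,1)$. If $\Psi$ is Gaussian and $E$ is a fixed matrix with $j$ orthonormal columns, then for large $M$ and all $u\ge0$,*
$$\Pr\big(\mathcal D(E^{\rm T}\Psi^{\rm T}\Psi E)\ge u\big)\le C_{j,\vartheta}\,e^{-\vartheta Mu/2}.$$

**Proof** The Wishart density [19] of $B=E^{\rm T}\Psi^{\rm T}\Psi E$ can be written as $z(M)^{-1}(\det B)^{-(j+1)/2}e^{-M\mathcal D(B)/2}$. Here $z(M)=(2e/M)^{Mj/2}\Gamma_j(M/2)$, and $\Gamma_j$ is the multivariate gamma function. Stirling's formula gives $z(M)\sim c_jM^{-j(j+1)/4}$. Hence $\mathbb Ee^{\vartheta M\mathcal D(B)/2}=z((1-\vartheta)M)/z(M)$ is bounded, and Markov's inequality applies. ∎

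**Lemma 4** *For symmetric $\Delta$ with $\|\Delta\|<1$, let $\mathcal L_\Delta$ be the density of $M$ independent $\mathcal N(0,I+\Delta)$ vectors with respect to the standard Gaussian law. In $L^2$ of that law,*
$$\langle\mathcal L_\Delta,\mathcal L_{\Delta'}\rangle=\det(I-\Delta\Delta')^{-M/2}.$$
*The Hermite components of odd degree vanish. The inner product of the components of degree $2k$ is the coefficient of $z^k$ in $\det(I-z\Delta\Delta')^{-M/2}$.*

**Proof** The first formula is a Gaussian integral. The Ornstein–Uhlenbeck operator with correlation $\rho$ multiplies the component of degree $k$ by $\rho^k$, and it maps $\mathcal L_{\Delta'}$ to $\mathcal L_{\rho^2\Delta'}$. Apply the first formula and compare powers of $\rho$. ∎

## 3. Main Results

We begin with three consequences of Definition 1.

**Lemma 5** *Let $K\ge H$ and let $\Psi$ satisfy $\mathrm{LD}(\beta,\omega)$ with $\omega\ge1$.*

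(a) *Put $\lambda_-=e^{-1-\beta H\omega}$ and $\lambda_+=2\beta H\omega+2$. If $|\operatorname{supp}(Z)|\le\omega K$, then $\lambda_-\|Z\|_F^2\le\|\Psi Z\|_F^2\le\lambda_+\|Z\|_F^2$.*

(b) *Let $\beta_1>\beta$, and let $b\le\omega$ be an integer with $\beta_1b\ge1$ and $\varphi(\beta_1b)>\beta b$. For every $W\in\mathbb R^{M\times H}$ with $\|W\|\le1$, fewer than $bK$ indices satisfy $\|\Psi[j]^{\rm T}W\|_F^2\ge\beta_1H/K$.*

(c) *Let $E_1$ have $H$ orthonormal columns and be supported in $U$, where $|U|\le\omega K$. Let the columns of $O$ be an orthonormal basis of the range of $\Psi E_1$. Then*
$$\|\Psi[U]^{\rm T}O\|_F^2-H-\log\det(E_1^{\rm T}\Psi^{\rm T}\Psi E_1)\le\beta H\max\{1,|U|/K\}. \tag{5}$$

**Proof** (a) Apply (4) to each normalized nonzero column of $Z$, and use $\varphi(x)\ge-1-\log x$ and $\varphi(x)\ge x/2-1$.

(b) Suppose that $U$ consists of $bK$ such indices. Then $\|\Psi[U]^{\rm T}W\|_F^2\ge\beta_1bH$, so the $H$ largest eigenvalues of $\Psi[U]^{\rm T}\Psi[U]$ have sum at least $\beta_1bH$. Let $E$ consist of the corresponding eigenvectors. By (3), the left side of (4) is at least $H\varphi(\beta_1b)>\beta Hb$, a contradiction.

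(c) Work in the coordinates of $U$. Extend $E_1$ to an orthonormal basis $E=[E_1,E_2]$ of the sum of the ranges of $E_1$ and $\Psi[U]^{\rm T}O$. This basis has at most $2H$ columns. Put $B_2=E_2^{\rm T}\Psi^{\rm T}(I-OO^{\rm T})\Psi E_2$.

The range of $E$ contains that of $\Psi[U]^{\rm T}O$, and $(I-OO^{\rm T})\Psi E_1=0$. Therefore
$$\|\Psi E\|_F^2=\|\Psi[U]^{\rm T}O\|_F^2+\operatorname{tr}B_2 .$$
Moreover, $B_2$ is the Schur complement of the first diagonal block of $E^{\rm T}\Psi^{\rm T}\Psi E$, so
$$\det(E^{\rm T}\Psi^{\rm T}\Psi E)=\det(E_1^{\rm T}\Psi^{\rm T}\Psi E_1)\det B_2 .$$
Thus $\mathcal D(E^{\rm T}\Psi^{\rm T}\Psi E)$ equals the left side of (5) plus $\mathcal D(B_2)\ge0$, where the last term is zero if $E_2$ is empty. Now use (4). ∎

Fix $\beta\in(0,1/e)$ and put $\beta_1=(2\beta+1/e)/3$. Choose an integer $b$ with $\beta_1b\ge1$ and $\varphi(\beta_1b)>\beta b$, which is possible because $\beta_1>\beta$. Set $\omega(\beta)=b+2$.

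The next lemma is the central step. It says that the blocks missed by Step 1 have rank less than $H$, up to the noise level.

**Lemma 6** *Let $K\ge H$, let $\Psi$ satisfy $\mathrm{LD}(\beta,\omega(\beta))$ with $\beta<1/e$, and let $X$ in (1) be block $K$-joint sparse. Let $W$ be given by Step 1, and put*
$$T_0=\{j:\|\Psi[j]^{\rm T}W\|_F^2=H/(eK)\}.$$
*Then there is a unit vector $v\in\mathbb R^H$ with $\|X[\Omega\setminus T_0]\,v\|\le C_1\varepsilon$, where $C_1$ depends only on $\beta$ and $H$.*

**Proof** The origin is interior to each constraint defining $\mathcal W$. Hence the normal cone of $\mathcal W$ is the sum of the normal cones of the constraints, and the optimality of $W$ gives
$$Y-\varepsilon W=R+\Psi Z,\qquad\langle W,R\rangle=\|R\|_*,\qquad Z[j]=\gamma_j\Psi[j]^{\rm T}W,$$
where $\gamma_j\ge0$, and $\gamma_j=0$ for $j\notin T_0$. Put
$$\Lambda=T_0\setminus\Omega,\quad U=\Omega\cup\Lambda,\quad\Delta=X-Z,\quad V'=V-\varepsilon W,\quad\varepsilon'=(1+\sqrt H)\varepsilon .$$
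Lemma 5(b) gives $|U|\le(b+1)K$. The matrix $\Delta$ is supported in $U$, and
$$\Psi\Delta=R-V',\qquad\|V'\|_F\le\varepsilon'. \tag{6}$$

We claim that $\sigma_H(R)\le\varepsilon'/\nu$ for a sufficiently small constant $\nu=\nu(\beta,H)\in(0,1/2)$. Suppose not. Then $R$ has full column rank, and $\langle W,R\rangle=\|R\|_*$ forces $W$ to be its polar factor:
$$R=WB,\qquad W^{\rm T}W=I,\qquad B=(R^{\rm T}R)^{1/2}\succ(\varepsilon'/\nu)I .$$
Put $Q=\Psi[\Omega]^{\rm T}W$. Since $W\in\mathcal W$ and $\Lambda\subseteq T_0$,
$$\|Q\|_F^2\le\frac He,\qquad\|\Psi[U]^{\rm T}W\|_F^2=\|Q\|_F^2+\frac{H|\Lambda|}{eK}. \tag{7}$$

Multiplying (6) by $W^{\rm T}$ gives
$$Q^{\rm T}\Delta[\Omega]=B+B_1-W^{\rm T}V',\qquad B_1=\sum_{j\in\Lambda}\gamma_jW^{\rm T}\Psi[j]\Psi[j]^{\rm T}W\succeq0 .$$
We have $\|W^{\rm T}V'(B+B_1)^{-1}\|\le\nu$ and $\det(B+B_1)\ge\det B$. Together with the Cauchy–Binet formula and the Cauchy–Schwarz inequality, this yields
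$$(1-\nu)^{2H}(\det B)^2\le\det(Q^{\rm T}\Delta[\Omega])^2\le\det(Q^{\rm T}Q)\det(\Delta^{\rm T}\Delta). \tag{8}$$
In particular, $\Delta$ has full column rank. Put $E_1=\Delta(\Delta^{\rm T}\Delta)^{-1/2}$.

By (6), $\Psi\Delta=W'B$, where $W'=W-V'B^{-1}$ satisfies $\|W'-W\|_F\le\nu$. Hence $\det(\Delta^{\rm T}\Psi^{\rm T}\Psi\Delta)\le(1+\nu)^{2H}(\det B)^2$, and (8) gives
$$\log\det(E_1^{\rm T}\Psi^{\rm T}\Psi E_1)\le\log\det(Q^{\rm T}Q)+O(\nu). \tag{9}$$
The matrices $\Psi E_1$ and $W'$ have the same range. For an orthonormal basis $O$ of this range, Lemma 5(a) gives
$$(1+\nu)\|\Psi[U]^{\rm T}O\|_F\ge\|\Psi[U]^{\rm T}W'\|_F\ge\|\Psi[U]^{\rm T}W\|_F-\nu\sqrt{\lambda_+}. \tag{10}$$

Insert (7), (9) and (10) into (5). The quantities in (7) are bounded in terms of $\beta$ and $H$, so
$$\mathcal D(Q^{\rm T}Q)+\frac{H|\Lambda|}{eK}\le\beta H\Big(1+\frac{|\Lambda|}K\Big)+O(\nu).$$
By (3) and (7), $\mathcal D(Q^{\rm T}Q)\ge H\varphi(1/e)=H/e$. Consequently
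$$(1/e-\beta)\,H\,(1+|\Lambda|/K)\le O(\nu).$$
This is false for small $\nu$, which proves the claim.

Choose a unit vector $v$ with $\|Rv\|\le\varepsilon'/\nu$. By (6) and Lemma 5(a), $\|\Delta v\|\le(1+1/\nu)\varepsilon'/\sqrt{\lambda_-}$. The lemma follows because $\Delta$ agrees with $X$ outside $T_0$. ∎

**Theorem 7** *For every $H\ge1$ and $\beta\in(0,1/e)$ there are $c,C>0$ with the following property. Let $K\ge H$, and let $\Psi$ satisfy $\mathrm{LD}(\beta,\omega(\beta))$. Consider (1) with $\varepsilon>0$ and $X$ block $K$-joint sparse. If*
$$\mu_s(X)>C\varepsilon\quad\text{for some integer }1\le s\le cK, \tag{11}$$
*then Algorithm 1 gives $\|\hat X-X\|_F\le C\varepsilon/2$ and $\hat\Omega=\Omega$.*

**Proof** Take $c=\lambda_-/(4\lambda_+)$ and $C=\max\{C_1,12/\sqrt{\lambda_-}\}$. The threshold in Step 2 lies strictly between $\beta_1H/K$ and $H/(eK)$. Hence $T\supseteq T_0$, and $|T|<bK$ by Lemma 5(b). If $\Omega\setminus T$ contained a set $\Gamma$ of size $s$, Lemma 6 would give $\sigma_H(X[\Gamma])\le C_1\varepsilon$, contrary to (11). Thus $|\Omega\setminus T|<s$.

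The minimum in Step 3 is attained, because $X$ is feasible and $\Psi[T]$ is injective. Put $F=\hat X-X$. Then $\|\Psi F\|_F\le2\varepsilon$, and comparing the objective values at $\hat X$ and $X$ gives
$$\sum_{j\notin\Omega\cup T}\|F[j]\|_F\le\sum_{j\in\Omega\setminus T}\|F[j]\|_F\le\sqrt s\,\|F[\Omega]\|_F .$$
Order the indices outside $\Omega\cup T$ by decreasing $\|F[j]\|_F$, and cut them into consecutive sets $U_1,U_2,\dots$ of size $K$, the last possibly smaller. Let $U_0=\Omega\cup T\cup U_1$, so that $|U_0|\le\omega K$. Then
$$\sum_{l\ge2}\|F[U_l]\|_F\le K^{-1/2}\sum_{j\notin\Omega\cup T}\|F[j]\|_F\le\sqrt c\,\|F[U_0]\|_F .$$
Lemma 5(a) now gives $\sqrt{\lambda_-}\|F[U_0]\|_F\le2\varepsilon+\sqrt{c\lambda_+}\|F[U_0]\|_F$, that is, $\|F[U_0]\|_F\le4\varepsilon/\sqrt{\lambda_-}$. Hence $\|F\|_F\le6\varepsilon/\sqrt{\lambda_-}\le C\varepsilon/2$. Every nonzero block of $X$ has norm greater than $C\varepsilon$, so $\hat\Omega=\Omega$. ∎

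**Remark 8** *Exact optimization is not needed. The proof uses only that $T\supseteq T_0$ and $|T|<bK$. Both facts persist if $W$ is computed with Frobenius error at most a small constant times $K^{-1/2}$, and the objective of Step 1 can be taken strongly convex. An additional error $\varepsilon$ in the objective and constraint of Step 3 changes only $C$. Thus the algorithm runs in time polynomial in $M$, $N$ and $\log(2+\|Y\|_F/\varepsilon)$.*

Next we verify Definition 1 for Gaussian matrices.

**Lemma 9** *Fix $H$, $\beta>0$, $\omega\ge1$ and $\eta>0$. Suppose that $P/K\to\infty$, $d=o(L)$ and $M\ge(1+\eta)\,2KL/(\beta H)$. Then, for a constant $c'>0$ and all large $P/K$, a Gaussian matrix satisfies $\mathrm{LD}(\beta,\omega)$ with probability at least $1-e^{-c'M}$.*

**Proof** By enlarging $U$, it suffices to treat $|U|=k\in[K,\omega K]$. There are at most $e^{(L+1)k}=e^{O(M)}$ sets of size $k$, and each contains $kd=o(M)$ columns. All events below hold with probability $1-e^{-\Omega(M)}$.

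By Lemma 2(a) and a union bound, $\|\Psi[U]\|\le a_+$ for all these sets, where $a_+$ is a constant. For a constant $a_->0$, take an $(a_-/a_+)$-net of the unit sphere of $\mathbb R^{kd}$ with $e^{o(M)}$ points. By Lemma 2(b), a given net point $x$ has $\|\Psi[U]x\|\le2a_-$ with probability at most $(4ea_-^2)^{M/2}$. If $a_-$ is small enough, another union bound shows that all singular values of all the $\Psi[U]$ are at least $a_-$.

On this event, $E\mapsto\mathcal D(E^{\rm T}\Psi^{\rm T}\Psi E)$ has a bounded Lipschitz constant on the matrices with $j\le2H$ orthonormal columns supported in $U$. Choose $\vartheta<1$ with $\vartheta^2>1/(1+\eta)$. Take a fixed net of these matrices, with constant mesh so fine that the approximation error in $\mathcal D$ is at most $(1-\vartheta)\beta H$. It has $e^{O(kd)}=e^{o(M)}$ points.

By Lemma 3, the probability that $\mathcal D>\vartheta\beta Hk/K$ at some net point for some $U$ of size $k$ is at most
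$$\exp\Big((L+1)k-\frac{\vartheta^2M\beta Hk}{2K}+o(M)\Big)\le\exp\Big(-\frac{M\beta Hk}{2K}\Big(\vartheta^2-\frac1{1+\eta}-o(1)\Big)\Big).$$
Summing over $k$ and $j$ completes the proof. ∎

**Theorem 10** *Fix $H\ge1$ and $\eta>0$. Suppose that $K,P/K\to\infty$, $d=o(L)$ and*
$$M\ge(1+\eta)\,\frac{2e}{H}\,K\log\frac PK .$$
*There are constants $\beta,c,c',C$, depending only on $H$ and $\eta$, such that eventually a Gaussian $\Psi$ has the following property with probability at least $1-e^{-c'M}$. For every $\varepsilon>0$, every $V$ with $\|V\|_F\le\varepsilon$, and every block $K$-joint sparse $X$ satisfying (11), Algorithm 1 returns $\operatorname{supp}(X)$. In particular, this holds whenever $\mu_H(X)>C\varepsilon$.*

**Proof** Choose $\beta$ strictly between $1/(e(1+\eta))$ and $1/e$. Apply Lemma 9 with $\omega=\omega(\beta)$ and a smaller value of $\eta$, and then apply Theorem 7. Since $K\to\infty$, eventually $H\le cK$. ∎

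We turn to the converse. Fix $H\ge1$, $\eta\in(0,1/2]$ and $\tau\ge0$, and assume from now on that
$$\frac{\log\min\{K,P/K\}}{\log\log P}\to\infty . \tag{12}$$
This includes $K=\lfloor P^\theta\rfloor$ for every fixed $\theta\in(0,1)$. Put
$$M_0=\Big\lfloor(1-\eta)\frac{2eKL}H\Big\rfloor,\qquad q=\lceil(\log P)^{5H}\rceil,\qquad n=Kq,\qquad\sigma=P^{-\tau-H^2-2}.$$
Then $\log q=o(L)$, $L=o(q)$ and $L=o(K)$.

We need vectors $a_1,\dots,a_K\in\mathbb R^H$ such that
$$\sum_ga_ga_g^{\rm T}=I,\qquad\|a_g\|^2=H/K,\qquad\sigma_H([a_g]_{g\in\Gamma})\ge K^{-H^2/2}\ \text{ whenever }|\Gamma|=H. \tag{13}$$
A real harmonic frame will do. Let $\sqrt K a_g$ have the entries $\sqrt2\cos(2\pi kg/K)$ and $\sqrt2\sin(2\pi kg/K)$ for the positive $k\in\{\frac{H-1}2,\frac{H-3}2,\dots\}$, together with the entry $1$ if $H$ is odd. The first two properties follow from trigonometric orthogonality. Any $H$ of these vectors form a matrix that, up to unitary factors, is $K^{-1/2}$ times a Vandermonde matrix in distinct $K$-th roots of unity. Its determinant therefore has modulus at least $K^{-H/2}K^{-H(H-1)/2}$. Its singular values are at most $1$, which gives the third property.

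Index the coordinates of $\mathbb R^n$ by pairs $(g,l)$ with $g\le K$ and $l\le q$. Let $A\in\mathbb R^{n\times H}$ have $a_g^{\rm T}$ in each row $(g,l)$. For $J\in\{1,\dots,q\}^K$, let $X_J$ be obtained from $A$ by keeping the rows $(g,J_g)$ and setting the others to zero. Put $\Theta_J=X_J-A/q$. Then
$$X_J^{\rm T}X_J=I,\qquad A^{\rm T}\Theta_J=0,\qquad\Theta_J^{\rm T}\Theta_{J'}=\sum_g\big(\mathbf 1\{J_g=J'_g\}-1/q\big)a_ga_g^{\rm T}. \tag{14}$$
In particular, $\Pi_J=\Theta_J\Theta_J^{\rm T}/(1-1/q)$ is an orthogonal projector of rank $H$.

The *negative spike problem* is to distinguish the following two laws of a matrix $G\in\mathbb R^{M_0\times n}$.

- Under $\mathbb Q$, the rows are independent $\mathcal N(0,I)$ vectors.
- Under $\mathbb P$, a hidden $J$ is drawn uniformly, and the rows are then independent $\mathcal N(0,I-(1-\sigma^2)\Pi_J)$ vectors.

Here $M_0=o(\min\{n,K^2\})$, which is the range where sparse spiked Wishart problems are believed to be hard. The following bound adapts the calculation in [14] [15] to our prior.

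**Proposition 11** *Assume (12), and let $D=o(K/L)$. Then, uniformly over polynomials $f$ of degree at most $D$ in the entries of $G$,*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

**Proof** It suffices to show that the Hermite components of $d\mathbb P/d\mathbb Q$ of degrees $1,\dots,D$ have total squared norm $o(1)$. Let $J,J'$ be independent, and put $O=\Theta_J^{\rm T}\Theta_{J'}/(1-1/q)$. The matrix $\Pi_J\Pi_{J'}$ has at most $H$ nonzero eigenvalues, and they lie in $[0,\|O\|^2]$. By Lemma 4, the component of degree $2k$ has squared norm at most
$$\binom{M_0H/2+k-1}{k}\,\mathbb E\|O\|^{2k}.$$
By (14), each entry of $O$ is a sum of independent centered terms of size $O(1/K)$, with total variance $O(1/(Kq))$. Lemma 2(c) gives
$$\mathbb E\|O\|^{2k}\le\big[C_2\big(k/(Kq)+k^2/K^2\big)\big]^k .$$
For $k\le D$ the binomial coefficient is at most $(C_3KL/k)^k$. The total squared norm is therefore at most $\sum_{k\ge1}[C_2C_3(L/q+LD/K)]^k=o(1)$. ∎

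**Hypothesis 12** *For fixed $H,\eta,\tau$ and any sequence satisfying (12), every randomized polynomial-time test satisfies $\mathbb P(\text{accept})-\mathbb Q(\text{accept})\le o(1)$.*

This is a variant of the assumptions used in [14] [15] [16], with a different prior and with rank $H$. Proposition 11 is the customary evidence for such an assumption [20]. It does not prove the assumption: for instance, lattice methods beat low-degree predictions in some problems with exponentially small noise [21]. The noise $\sigma$ above is only polynomially small.

**The reduction.** Given $G$, draw an independent standard Gaussian matrix $\Xi\in\mathbb R^{M_0\times H}$ and put
$$\Phi=M_0^{-1/2}\big(G+e^{-1/2}\,\Xi A^{\rm T}\big),\qquad Y=\Phi A/q. \tag{15}$$
Choose $n$ disjoint bins of $m=\lfloor P/n\rfloor$ blocks, and note that $\log m=(1-o(1))L$. For each $i\le n$, independently draw a uniform block $\pi_i$ from bin $i$ and a uniform sign $s_i$. Let the first column of $\Psi[\pi_i]$ be $s_i$ times column $i$ of $\Phi$. Fill all other columns of $\Psi$ with independent $\mathcal N(0,1/M_0)$ entries.

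A uniform decoder is only required to work on typical Gaussian matrices. The next lemma shows that the planted $\Psi$ is typical. It is the only place where the constant $2e/H$ enters the reduction.

**Lemma 13** *Assume (12). If $G\sim\mathbb P$, then the total variation distance between the law of $\Psi$ and that of a Gaussian $M_0\times N$ matrix tends to zero.*

**Proof** Given $J$, the rows of $\sqrt{M_0}\,\Phi$ are independent centered Gaussian vectors with covariance
$$\Sigma=I+e^{-1}AA^{\rm T}-(1-\sigma^2)\Pi_J .$$
For $S\subseteq\{1,\dots,n\}$ write $x=|S|/K$. Let $\Sigma_S$ be the principal submatrix of $\Sigma$, let $\Phi_S$ be the column submatrix of $\Phi$, and let $A_S$ and $X_S$ be the row submatrices of $A$ and $X_J$. Note that $\|A_S\|_F^2=Hx$.

*Step 1: two deterministic estimates.* We show that, uniformly in $S$ and $J$,
$$\mathcal D(\Sigma_S)\le Hx/e+o(1)\quad\text{if }x\le\log^2P, \tag{16}$$
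$$-\log\det\Sigma_S\le H+o(1+x)\quad\text{for all }x. \tag{17}$$

Let $x\le\log^2P$, and put $\Sigma_S^0=I+e^{-1}A_SA_S^{\rm T}-X_SX_S^{\rm T}$. Let $S_1$ consist of the elements of $S$ of the form $(g,J_g)$. Since $X_S^{\rm T}X_S\preceq I$, the matrix $\Sigma_S^0$ dominates the coordinate projector onto $S\setminus S_1$. So the Schur complement of its $S_1$ block dominates the identity. On $S_1$ the matrices $A_S$ and $X_S$ agree. Therefore
$$\log\det\Sigma_S^0\ge\log\det\big(I-(1-e^{-1})X_S^{\rm T}X_S\big)\ge-\|X_S\|_F^2\ge-H,$$
where we used the concavity bound $\log(1-(1-e^{-1})u)\ge-u$ on $[0,1]$. Since $\operatorname{tr}(\Sigma_S^0-I)=Hx/e-\|X_S\|_F^2$, it follows that $\mathcal D(\Sigma_S^0)\le Hx/e$.

Both $\Sigma_S$ and $\Sigma_S^0$ act as the identity on the orthogonal complement of the range of $[A_S,X_S]$, which has dimension at most $2H$. Their norms are $O(1+x)$, and their difference has norm $O((1+x)/q)$. So their traces and determinants differ by $O((1+x)^{2H}/q)=o(1)$. This proves (16), and also (17) in this range.

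For $x>\log^2P$, note that $\Sigma_S$ has at most $H$ eigenvalues below $1$, and each is at least $\sigma^2$. Thus $-\log\det\Sigma_S\le O(\log P)=o(x)$, which completes the proof of (17).

*Step 2: truncation.* Let $h=(J,\pi,s)$. Let $\mathcal L_h$ be the density of $\Psi$ given $h$ with respect to the Gaussian law. Let $\mathcal L_{h,S}$ be the corresponding density for the planted columns indexed by $S$. Define the event
$$\mathcal G_h=\big\{\log\mathcal L_{h,S}\le(1-\eta/2)|S|L\ \text{ for all }S\text{ with }|S|\ge\delta K\big\},$$
where $\delta>0$ is a small constant chosen in Step 3. We claim that, given $h$, this event has probability $1-o(1)$, uniformly in $h$.

After undoing the signs,
$$\frac2{M_0}\log\mathcal L_{h,S}=\operatorname{tr}\big[(I-\Sigma_S^{-1})\Phi_S^{\rm T}\Phi_S\big]-\log\det\Sigma_S. \tag{18}$$
The choice of $M_0$ gives $\frac{M_0}2\cdot\frac{Hx}e\le(1-\eta)|S|L$. It therefore suffices to bound (18) by $(1+\eta/2)Hx/e$.

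First let $x\ge x_0$, where $x_0\ge1$ is a large constant. There are at most $(eq)^{|S|}$ sets of a given size $|S|\ge K$. By Lemma 2(a), with probability $1-o(1)$ we have $\|\Xi\|\le(1+o(1))\sqrt{M_0}$ and, for all these sets,
$$\|G_S\|\le\sqrt{M_0}+\sqrt{|S|}+2\sqrt{|S|\log(eq)}=\sqrt{M_0}\,\big(1+o(\sqrt x)\big).$$
The matrix $I-\Sigma_S^{-1}$ has at most $H$ positive eigenvalues, and each is less than $1$. So the trace in (18) is at most the sum of the $H$ largest squared singular values of $\Phi_S$. By (15), this sum is at most
$$\Big((1+o(1))\sqrt{Hx/e}+\sqrt H\big(1+o(\sqrt x)\big)\Big)^2 .$$
Together with (17), this gives the required bound when $x_0$ is large enough.

Now let $\delta\le x\le x_0$. If $\nu_1,\nu_2,\dots$ are the at most $2H$ eigenvalues of $\Sigma_S$ different from $1$, then (18) has the law of
$$\mathcal D(\Sigma_S)+\sum_a(\nu_a-1)\big(\chi^2_{M_0,a}/M_0-1\big).$$
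The $\nu_a$ are bounded, and there are only $e^{O(K\log q)}=e^{o(M_0)}$ such sets $S$. The required bound follows from (16), Lemma 2(b) and a union bound. This proves the claim.

*Step 3: the second moment.* Put $\tilde{\mathcal L}=\mathbb E_h[\mathcal L_h\mathbf 1_{\mathcal G_h}]$, and write $\mathbb E_0$ for expectation over a Gaussian $\Psi$. By Step 2, $\tilde{\mathcal L}$ is within $o(1)$ of the density of $\Psi$ in $L^1$, and $\mathbb E_0\tilde{\mathcal L}=1-o(1)$. It remains to show that $\mathbb E_0\tilde{\mathcal L}^2\le1+o(1)$.

For independent $h,h'$ put $S=\{i:\pi_i=\pi_i'\}$ and $\ell=|S|$. Then $\ell$ is binomial with parameters $n$ and $1/m$. Let
$$\kappa(h,h')=\mathbb E_0\big[\mathcal L_h\mathbf 1_{\mathcal G_h}\mathcal L_{h'}\mathbf 1_{\mathcal G_{h'}}\big],$$
so that $\mathbb E_0\tilde{\mathcal L}^2=\mathbb E\kappa$. The two densities share only the columns indexed by $S$.

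If $\ell\ge\delta K$, keep only the constraint on $\mathcal L_{h,S}$ and integrate out the unshared columns. This gives
$$\kappa(h,h')\le e^{(1-\eta/2)\ell L}. \tag{19}$$

Suppose that $\ell<\delta K$. Write $\Sigma-I=F\Lambda F^{\rm T}$, where $F=[A,\Theta_J]$ and $\Lambda$ is diagonal with $\|\Lambda\|\le2$. Each row $F_i$ has squared norm at most $2H/K$. For $\delta\le1/(8H)$, the signed versions $\Delta,\Delta'$ of $\Sigma_S-I$ under $h$ and $h'$ have norm at most $1/2$. The nonzero eigenvalues of $\Delta\Delta'$ are those of $\Lambda O\Lambda O^{\rm T}$, where
$$O=\sum_{i\in S}s_is_i'\,F_i^{\rm T}F_i'\in\mathbb R^{2H\times2H}.$$
Their moduli are at most $\min\{1/4,4\|O\|^2\}$. Lemma 4 therefore gives
$$\kappa(h,h')\le\det(I-\Delta\Delta')^{-M_0/2}\le\exp\big(8HM_0\|O\|_F^2\big). \tag{20}$$
Since $\|O\|_F\le2H\ell/K$ and $M_0=O(KL)$, the exponent is $O(\delta\ell L)$. Choose $\delta$ so small that (19) holds for $\ell<\delta K$ as well.

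For very small overlaps we also average over the signs. Put $\ell_0=K^2/(512H^5M_0)$. Given everything except the signs, each of the $4H^2$ entries of $O$ is a Rademacher sum of variance at most $4H^2\ell/K^2$. By (20), Hölder's inequality and Lemma 2(d),
$$\mathbb E_{s,s'}\kappa\le\big(1-\ell/(2\ell_0)\big)^{-1/2}\le1+\ell/\ell_0\qquad\text{if }\ell\le\ell_0 .$$

Finally, put $\rho=n/(m\ell_0)=O(qL/m)=e^{-(1-o(1))L}$. Then $\mathbb E\ell/\ell_0=\rho$, and $\Pr(\ell=k)\le(e\rho)^k$ for $k>\ell_0$. Hence
$$\mathbb E_0\tilde{\mathcal L}^2\le1+\rho+\sum_{k\ge1}\big(e\rho\,e^{(1-\eta/2)L}\big)^k=1+o(1).\qquad∎$$

Call a decoder *$\tau$-robust on $\Psi$* if, given $\Psi,Y,K,\varepsilon$, it returns $\operatorname{supp}(X)$ for every instance of (1) in which $X$ is block $K$-joint sparse and $\mu_H(X)>P^\tau\varepsilon$. For $\tau>0$ this asks much less than Theorem 10 delivers.

**Theorem 14** *Fix $H\ge1$, $\eta\in(0,1/2]$, $\tau\ge0$ and $p>0$. Assume (12), $d\le P$ and*
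$$M\le(1-\eta)\,\frac{2e}{H}\,K\log\frac PK .$$
*Suppose that a polynomial-time decoder is $\tau$-robust on a Gaussian $M\times N$ matrix with probability at least $p$. Then there is a randomized polynomial-time test for the negative spike problem with $\mathbb P(\text{accept})\ge p-o(1)$ and $\mathbb Q(\text{accept})=o(1)$. In particular, under Hypothesis 12 no such decoder exists.*

**Proof** Construct $(\Psi,Y)$ from $G$ as above. Keep the first $M$ rows of both matrices, multiply them by $\sqrt{M_0/M}$, and run the decoder with $\varepsilon=\sigma P$. Accept if its output has the form $\{\pi_{(g,\hat J_g)}:g\le K\}$ for some $\hat J$ and
$$\|G\Theta_{\hat J}\|_F\le2\sigma\sqrt{M_0H}. \tag{21}$$

Under $\mathbb Q$, for each fixed $\hat J$ the entries of $G\Theta_{\hat J}$ are independent $\mathcal N(0,1-1/q)$ variables. By Lemma 2(b), the probability that any $\hat J$ satisfies (21) is at most $q^K(O(\sigma))^{M_0H}=o(1)$.

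Under $\mathbb P$, the entries of $G\Theta_J$ are independent with variance at most $\sigma^2$, so the hidden $J$ satisfies (21) with probability $1-o(1)$. By (14) and (15), before rows are discarded,
$$Y=\Phi X_J-M_0^{-1/2}G\Theta_J .$$
Let $X$ have $s_{(g,J_g)}a_g^{\rm T}$ as the first row of block $\pi_{(g,J_g)}$ for each $g$, and zeros elsewhere. The decoder's input then has the form (1), with $\|V\|_F\le\|G\Theta_J\|_F\le\sigma P$ for large $P$. By (13),
$$\mu_H(X)\ge K^{-H^2/2}>P^\tau\varepsilon .$$
By Lemma 13, the decoder is $\tau$-robust on the constructed matrix with probability at least $p-o(1)$. When both events occur it returns $\operatorname{supp}(X)$, so $\hat J=J$ and the test accepts. ∎

For $H=d=1$ the nondegeneracy condition is just the usual bound on the smallest nonzero entry.

**Corollary 15** *Let $H=d=1$, assume (12), and fix $\eta\in(0,1/2]$. Consider recovering the support of every $K$-sparse $x$ with $\min_{i\in\Omega}|x_i|>C\varepsilon$ from $y=\Psi x+v$, where $\Psi$ is Gaussian and $\|v\|_2\le\varepsilon$.*

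(a) *If $M\ge(1+\eta)2eK\log(P/K)$, this can be done in polynomial time with probability $1-o(1)$, for a constant $C=C(\eta)$.*

(b) *If $M\le(1-\eta)2eK\log(P/K)$ and Hypothesis 12 holds, no polynomial-time algorithm does it with probability bounded away from zero, even if $C$ is a fixed power of $P$.*

**Remark 16** *The barrier in Theorem 14 is computational. Let $d=o(L)$ and $M\ge c_0KL$ for any fixed $c_0>0$. Lemma 9, with $\omega=2$ and large $\beta$, and Lemma 5(a) show that least squares over all supports of size $K$ has error at most $2\varepsilon/\sqrt{\lambda_-}$ with high probability. Exhaustive search therefore succeeds far below $2eKL/H$.*

**Remark 17** *Under Hypothesis 12, the constant $1/e$ in Theorem 7 cannot be increased by any polynomial-time algorithm, for any fixed $\omega$, $c$ and $C$. Indeed, if $\beta>1/e$, $d=1$ and $\eta$ is small, then Gaussian matrices with $M_0$ rows satisfy $\mathrm{LD}(\beta,\omega)$ by Lemma 9, and Theorem 14 applies with $\tau=1$.*

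## 4. Conclusions and Future Works

For a fixed number $H$ of measurement vectors and blocks of length $o(\log(P/K))$, we showed that $(1+\eta)(2e/H)K\log(P/K)$ Gaussian measurements suffice for uniform, exact support recovery in polynomial time. The result requires $K,P/K\to\infty$ and a margin (2) exceeding a constant multiple of the noise level. In the range (12) and under Hypothesis 12, no polynomial-time decoder that tolerates inverse polynomial noise achieves a smaller constant. Both bounds come from the identity $\varphi(1/e)=1/e$.

Several questions remain. The first is to find the threshold when $dH$ is comparable to $\log(P/K)$, where the nets in Lemma 9 are no longer negligible. The second is to determine how it changes for matrices $X$ that are far from general position. Our lower bound also says nothing about decoders that need exactly noiseless data. Finally, it would be valuable to derive Hypothesis 12 from the planted clique conjecture or from a worst-case assumption.
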